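# Bootstrap Tests for Survey Data Sampled without Replacement: Validity without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap weights for survey data are usually generated as though the first-stage clusters had been drawn with replacement, although they seldom are. Existing justifications of tests calibrated by these weights require a central limit theorem for the design. We show that the tests keep their level without one. Call a design *Lorentzian* if, with the sample listed in random order and given any earlier draws, two further draws are nonpositively correlated for every study variable. This class contains simple random, conditional Poisson, Sampford, Pareto and pivotal sampling, as well as controlled, spatially spread and approximately balanced designs. Its estimators need not be asymptotically normal. For every stratified multi-stage design with a Lorentzian first stage and arbitrary sampling fractions, we prove a one-sided Berry–Esseen inequality: up to an explicit error, the estimation error falls in any symmetric convex set with at least the probability given by the with-replacement normal approximation. Consequently, the bootstrap likelihood-ratio, quasi-score, goodness-of-fit and independence tests have asymptotic size at most the nominal level, for any number of replicates. Lorentzian designs form the largest class closed under conditioning for which this holds. Merely having smaller variance than sampling with replacement allows a nominal 5% test to reject a true hypothesis 26% of the time.

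*Keywords:* Controlled selection; Gaussian correlation inequality; Likelihood-ratio test; Lorentzian polynomial; Rescaling bootstrap.

## 1. INTRODUCTION

A test applied to survey data must be calibrated to the sampling design. Survey-weighted likelihood-ratio and score statistics do not have their usual chi-squared limits, and the classical remedy corrects them by estimated design effects (Rao and Scott 1984; Lumley and Scott 2014). Extending Beaumont and Bocci (2009), Kim, Rao and Wang (2019) showed that one can instead recompute the statistic with each column of bootstrap weights in the data file. They assume a central limit theorem for the weighted score, and they verify it for Poisson sampling and for designs whose first stage is with replacement.

In practice, clusters are selected without replacement, often under controls on the composition of the sample. The weights are nevertheless generated by the with-replacement method of Rao and Wu (1988) and Rao, Wu and Yue (1992). The customary defence is that this overestimates the variance, which is true for several designs (Gabler 1984; Qualité 2008). A variance inequality, however, does not give a test its nominal level. Nor do low-order inclusion probabilities determine whether an estimator is asymptotically normal (Chen 2026).

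Earlier work closes this gap by proving normality. Chauvet (2015) justified the with-replacement bootstrap for a simple random first stage with a vanishing sampling fraction. Sinai et al. (2026), building on Michelen and Sahasrabudhe (2019), proved a central limit theorem for the broad class of strongly Rayleigh designs. This approach cannot cover controlled selection, since a single regional quota can make the limit non-normal. Non-normal limits that are more concentrated than a normal law are familiar from rerandomization (Li, Ding and Rubin 2018). There, too, the argument starts from a central limit theorem for the unrestricted design.

In this paper, we prove that the tests are valid without assuming or deriving asymptotic normality. The only structural condition is that the design is at least as efficient as sampling with replacement, and remains so after any of the selected clusters are revealed. This is equivalent to its generating polynomial being Lorentzian (Brändén and Huh 2020), or completely log-concave (Anari et al. 2018). We obtain a finite-sample bound on the size that is uniform over all such designs, and we show that the class cannot be enlarged while remaining closed under conditioning.

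The proof attaches an independent uniform arrival time to each draw. Suitable order statistics of these times have an exactly log-concave joint density, whose curvature matches the with-replacement variance, and they nearly determine the estimator. A precursor for two categories is the ultra-log-concavity result of Gurvits (2009). We then apply the Gaussian correlation inequality of Royen (2014), in the centered form due to Nakamura and Tsuji (2025). Design-unbiasedness supplies the centering.

Section 2 describes the designs and states the Gaussian comparison. Section 3 gives the finite-sample result for the bootstrap and four examples. Sections 4 and 5 treat parametric and categorical hypotheses, and Section 6 allows unbalanced samples to be rejected. Section 7 gives converse results, and Section 8 concludes. Regularity conditions and proofs are in the Supplementary Material.

## 2. BASIC SETUP

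A finite population of $N$ elements is divided into $H$ strata, each consisting of clusters. In stratum $h$, a fixed number $m_h\ge2$ of clusters is selected, with or without repetition, independently across strata. We list the selected clusters of each stratum in a uniformly random order and call each entry a *draw*. Let $A_h$ be the set of draws in stratum $h$, let $A=\bigcup_hA_h$, and let $n=\sum_hm_h$.

Draw $k$ yields a record $Z_k$, consisting of its cluster label and the observations and nonnegative sampling weights of the elements sampled within it. Given the first stage, the records are independent, and the law of each depends only on its cluster. The later stages are otherwise arbitrary. The design may be informative, since we can condition on the finite population.

**Definition 1.** A design selecting $m$ clusters, listed in random order as $J_1,\dots,J_m$, is *Lorentzian* if
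$$
\operatorname{Cov}\{a(J_{k+1}),a(J_{k+2})\mid J_1,\dots,J_k\}\le0 \tag{1}
$$
almost surely, for every $0\le k\le m-2$ and every real function $a$ on the clusters.

For $k=0$, (1) says that $\operatorname{Var}\{\sum_l a(J_l)\}\le m\operatorname{Var}\{a(J_1)\}$. This is the usual variance comparison with sampling with replacement. The other cases require the same of the unrevealed part of the sample. The next lemma translates known results about the polynomial $g(z)=E(z_{J_1}\cdots z_{J_m})$. Here $D_v$ denotes the derivative in direction $v$, and the zero function counts as log-concave.

**Lemma 1.**

(a) *A design is Lorentzian if and only if $D_{v_1}\cdots D_{v_k}g$ is log-concave on the nonnegative orthant for all $k\ge0$ and all nonnegative vectors $v_1,\dots,v_k$.*

(b) *A design without replacement is Lorentzian if its possible samples are the bases of a matroid and, for every set $s$ of $m-2$ clusters, the matrix $[\operatorname{pr}(s\cup\{i,j\})]_{i,j\notin s}$ of sample probabilities, with zero diagonal, has at most one positive eigenvalue.*

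(c) *Pooling independent Lorentzian samples gives a Lorentzian design.*

**Until Section 7, the first-stage design in every stratum is assumed to be Lorentzian.** By Lemma 1(c), our strata may be unions of the strata actually used. In particular, one-cluster-per-stratum designs are covered after any fixed collapsing of strata.

Let $X_k=f(Z_k)\in\mathbb R^q$ be square integrable, and put
$$
Y_k=X_k-E(X_k),\qquad T=\sum_{k\in A}Y_k,\qquad \Sigma=\sum_{k\in A}E(Y_kY_k^{\mathrm T}).
$$
Thus $T$ is the error of an estimated total, and $\Sigma$ is the covariance it would have if the draws were independent. Define
$$
\beta=\sum_{k\in A}E\min(\|Y_k\|^2,\|Y_k\|^3). \tag{2}
$$
For bounded $\Sigma$, the condition $\beta\to0$ is the Lindeberg condition.

Let $\gamma$ be the standard normal law on $\mathbb R^q$. Let $\mathcal L_q$ be the weak closure of the set of laws having a density
$$
\exp\{-V(x)-\|x\|^2/2\},\qquad V:\mathbb R^q\to(-\infty,\infty]\ \text{convex}. \tag{3}
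$$
A set $K$ is called symmetric if $K=-K$.

**Theorem 1.** *Suppose that $\Sigma\preceq I_q$. There is a constant $c_q$, depending only on $q$, such that the following hold.*

(a) *$T$ can be coupled with a vector $\xi$ having mean zero and law in $\mathcal L_q$ so that $E\|T-\xi\|\le c_q\beta^{2/(3q+10)}$.*

(b) *For every symmetric convex Borel set $K\subset\mathbb R^q$,*
$$
\operatorname{pr}(T\in K)\ge\gamma(K)-c_q\beta^{1/(3q+10)}. \tag{4}
$$

The error term involves the first-stage design only through its first-order inclusion probabilities. There are no conditions on the sampling fractions or the number of strata, and joint inclusion probabilities may vanish.

## 3. BOOTSTRAP CALIBRATION

We use the weights of Rao, Wu and Yue (1992), as in Example 3 of Kim, Rao and Wang (2019), with no finite population correction. Let $W$ be the test statistic.

**Step 1.** Independently in each stratum, generate $(m_k^*:k\in A_h)$ from the multinomial distribution with $m_h-1$ trials and equal probabilities. Set $r_k^*=m_hm_k^*/(m_h-1)$.

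**Step 2.** Multiply all weights in draw $k$ by $r_k^*$ and compute a replicate $W^*$.

**Step 3.** From $M$ independent replicates compute
$$
\hat P=\frac{1+\#\{b:W_b^*\ge W\}}{M+1},
$$
and reject when $\hat P\le\alpha$.

The bootstrap counterpart of $T$ is $T^*=\sum_k(r_k^*-1)X_k$. The next theorem concerns tests of a specified value of a vector of totals.

**Theorem 2.** *Suppose that $\Sigma$ is nonsingular, and compute $\beta$ in (2) from the vectors $\Sigma^{-1/2}Y_k$. Let $\psi$ be any seminorm on $\mathbb R^q$, and take $W=\psi(T)^2$ and $W^*=\psi(T^*)^2$. Then, for every $M\ge1$ and $\alpha\in(0,1)$,*
$$
\operatorname{pr}(\hat P\le\alpha)\le\alpha+c_q\beta^{1/(3q+10)},
$$
*where $c_q$ depends only on $q$.*

The bound extends by averaging to mixtures of Lorentzian designs with the same inclusion probabilities. For example, the frame may be put in random order before pivotal sampling.

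The following examples concern one stratum with $N_0$ clusters and sample size $m$. The constants $\omega_i>0$ are arbitrary, and the sampling weights are based on the actual inclusion probabilities. Examples 2–4 are verified in Section S2.

**Example 1.** (Classical designs) A design is strongly Rayleigh if $g(z)\ne0$ whenever all $z_i$ have positive imaginary parts. Every fixed-size strongly Rayleigh design is Lorentzian (Brändén and Huh 2020, Proposition 2.2). This includes simple random, conditional Poisson, Sampford, Pareto and fixed-order pivotal sampling (Brändén and Jonasson 2012). Sampling with replacement satisfies (1) with equality.

**Example 2.** (Controlled selection) Let $\operatorname{pr}(s)\propto\prod_{i\in s}\omega_i$ over the bases of any matroid. For instance, one may impose any feasible lower and upper quotas on a nested family of provinces, regions and districts (Murota 2003, Chapter 6).

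Normality can fail here. Take a simple random sample of $m$ out of $2m$ clusters, restricted so that the number $C$ selected from a given half satisfies $|C-m/2|\le m^{1/2}$. By the hypergeometric central limit theorem, $(C-m/2)/m^{1/2}$ has a truncated normal limit.

**Example 3.** (Spatially spread sampling) For distinct locations $x_i$ in a Euclidean space of any dimension, let
$$
\operatorname{pr}(s)\propto\prod_{i\in s}\omega_i\prod_{\{i,j\}\subset s}\|x_i-x_j\|^\kappa,\qquad |s|=m.
$$
Designs of this form were proposed by Benedetti and Piersimoni (2017). They are Lorentzian for $0<\kappa\le2$.

**Example 4.** (Approximately balanced sampling) Let the auxiliary vectors $x_i$ satisfy $N_0^{-1}\sum_ix_ix_i^{\mathrm T}\preceq I$ and $\max_i\|x_i\|^2\le L$. For any target $t$ and $\kappa>0$, let
$$
\operatorname{pr}(s)\propto\Big(\prod_{i\in s}\omega_i\Big)\exp\Big\{-\frac{\kappa}{2m}\Big\|\sum_{i\in s}x_i-t\Big\|^2\Big\},\qquad |s|=m.
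$$
This design is Lorentzian if $\kappa L\le m$ and $e\kappa^2N_0L\le m^2$. For standardized variables, $L$ is typically of the order of their number. With $\kappa$ and $m/N_0$ fixed, the number of balancing variables may therefore be proportional to the sample size.

## 4. LIKELIHOOD-RATIO AND QUASI-SCORE TESTS

Let $l(\theta;y)$ be a log-likelihood or quasi-likelihood, and let $l_w(\theta)=N^{-1}\sum_jw_jl(\theta;y_j)$, summed over the sampled elements. Denote its gradient by $\hat S_w$, its negative Hessian by $\hat I_w$, and its maximizer by $\hat\theta$.

Write $\theta=(\theta_1,\theta_2)$ and consider $H_0:\theta_2=\theta_2^{(0)}$. With $\hat\theta^{(0)}$ the maximizer under $H_0$, the two statistics are
$$
W_{LR}=2n\{l_w(\hat\theta)-l_w(\hat\theta^{(0)})\},\qquad
W_{QS}=n\,\hat S_w(\hat\theta^{(0)})^{\mathrm T}\hat I_w(\hat\theta^{(0)})^{-1}\hat S_w(\hat\theta^{(0)}).
$$
Following Kim, Rao and Wang (2019), the replicates use the same formulas with the bootstrap weights, and with the constraint $\theta_2=\hat\theta_2$ in place of $H_0$.

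Let $\theta_0$ be the true parameter. Put $S_n=n^{1/2}\hat S_w(\theta_0)$, and let $\Sigma_n$ be its with-replacement covariance, defined as in Section 2.

**Theorem 3.** *Under $H_0$ and Conditions C1–C3 in Section S1, both tests satisfy*
$$
\limsup_{n\to\infty}\operatorname{pr}(\hat P\le\alpha)\le\alpha \tag{5}
$$
*for every $\alpha\in(0,1)$ and every sequence $M=M_n\ge1$. If, in addition, $\operatorname{Var}(S_n)-\Sigma_n\to0$ and $M\to\infty$, then $\operatorname{pr}(\hat P\le\alpha)\to\alpha$.*

Conditions C1–C3 concern smoothness and the moments of single draws. The statistics need not converge to a weighted sum of chi-squared variables, or converge at all.

## 5. TESTS FOR CATEGORICAL DATA

Let $\hat p$ and $\hat p^*$ be the weighted cell proportions computed with the original and bootstrap weights. For positive arrays $a$ and $b$, write
$$
\delta(a,b)=2n\sum_i\{a_i\log(a_i/b_i)-(a_i-b_i)\}.
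$$

For the goodness-of-fit hypothesis $p=p^{(0)}$, the Pearson and likelihood-ratio statistics are $n\sum_i(\hat p_i-p_i^{(0)})^2/p_i^{(0)}$ and $\delta(\hat p,p^{(0)})$. Their replicates substitute $(\hat p^*,\hat p)$ for $(\hat p,p^{(0)})$.

For independence in a two-way table, put $\hat e_{ij}=\hat p_{i+}\hat p_{+j}$ and $h_{ij}(p)=p_{ij}-p_{i+}p_{+j}$. The statistics are $n\sum_{ij}h_{ij}(\hat p)^2/\hat e_{ij}$ and $\delta(\hat p,\hat e)$. The replicates proposed by Kim, Rao and Wang (2019) are
$$
n\sum_{ij}\frac{\{h_{ij}(\hat p^*)-h_{ij}(\hat p)\}^2}{\hat e_{ij}}
\quad\text{and}\quad
\delta(\hat p^*,e^*),\qquad
e^*_{ij}=\frac{\hat p^*_{i+}\hat p^*_{+j}\hat p_{ij}}{\hat e_{ij}}.
$$

**Theorem 4.** *Under the relevant null hypothesis and Condition C4 in Section S1, all four tests satisfy the conclusions of Theorem 3, with $S_n$ and $\Sigma_n$ defined by C4.*

## 6. RESTRICTED RANDOMIZATION

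Some controls, such as simultaneous tolerances on crossed classifications, do not define a matroid. They can be imposed by redrawing the sample until it is acceptable (Fuller 2009).

Let $\tilde T_n=\sum_k\tilde Y_k$ be the error of an estimated auxiliary total, formed as in Section 2. Assume that it has fixed dimension and bounded with-replacement covariance, and that it satisfies the Lindeberg condition. Accept the sample if $\tilde T_n\in\mathcal C$, where $\mathcal C$ is a fixed convex Borel set with the origin in its interior. The set need not be symmetric, and the restriction may link the strata.

**Theorem 5.** *Suppose that the conditions for (5) in Theorem 3 or Theorem 4 hold under the unrestricted Lorentzian design, except that $E(S_n)\to0$ is replaced by $E(S_n\mid\tilde T_n\in\mathcal C)\to0$. Then (5) holds under the restricted design, with Steps 1–3 unchanged.*

For a finite population parameter, the new centering condition holds when the sampling weights are the reciprocal inclusion probabilities of the restricted design.

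## 7. NECESSITY OF THE LORENTZIAN CONDITION

A *conditional design* is the law of $(J_{k+1},\dots,J_m)$ given a possible value of $(J_1,\dots,J_k)$, where $k=0$ is allowed. Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal distribution.

**Theorem 6.** *Consider the test of Theorem 2 with $q=1$, $\psi(x)=|x|$ and $M\to\infty$.*

(a) *Every design that is not Lorentzian has a conditional design with the following property. If it is used independently in $H\to\infty$ identical strata, then for some bounded study variable the limiting size exceeds $\alpha$, for every $\alpha\in(0,1)$.*

(b) *For every $t>\max(1,z_{\alpha/2})$, there are equal-probability designs without replacement whose variance is at most the with-replacement variance for every study variable, but for which the test of a binary variable has limiting size $t^{-2}$.*

Conditional designs of Lorentzian designs are Lorentzian by definition. Hence, among classes closed under conditioning, the Lorentzian class is the largest whose members can be used in every stratum without invalidating the tests. At $\alpha=0.05$, the size in part (b) can be arbitrarily close to $1.96^{-2}\approx0.26$.

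## 8. CONCLUDING REMARKS

An agency whose first-stage design is Lorentzian can release ordinary with-replacement bootstrap weights, and analysts can use them for all the tests above. Neither party needs joint inclusion probabilities or the limiting law of the estimator.

The tests may be conservative when the design is much more efficient than sampling with replacement. Their critical values nevertheless stay bounded, since the expected bootstrap covariance lies between $\Sigma$ and $2\Sigma$; see (S.8).

The results do not cover systematic sampling or one-sided tests. They also do not cover super-population inference under an informative design when the model variance is non-negligible. We have not optimized the exponent in (4), and we do not know whether an error of order $\beta$ is attainable.

## SUPPLEMENTARY MATERIAL

We write $\operatorname{pr}_*$ and $E_*$ for bootstrap probability and expectation given the records. Stochastic orders involving bootstrap quantities refer to the joint law of the sample and the bootstrap weights. The letter $c$ denotes a constant that depends only on the dimension and may change from line to line.

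## S1. REGULARITY CONDITIONS

The population, the design and $\theta_0$ may depend on $n$, while all dimensions are fixed. Let $\ell_k(\theta)=nN^{-1}\sum_{j\in k}w_jl(\theta;y_j)$, where $j\in k$ ranges over the elements of draw $k$. Put
$$
X_k=n^{-1/2}\nabla\ell_k(\theta_0),\qquad \mathcal J_k(\theta)=-\nabla^2\ell_k(\theta),
$$
so that $S_n=\sum_kX_k$ and $\Sigma_n=\sum_k\operatorname{Var}(X_k)$.

**C1.** The parameter space is open and convex, and contains a ball of fixed radius about $\theta_0$. The function $l(\theta;y)$ is concave and twice continuously differentiable in $\theta$.

**C2.** $E(S_n)\to0$, the matrix $\Sigma_n$ converges to a positive definite $\Sigma_\infty$, and $\beta\to0$ for the vectors $X_k-E(X_k)$.

**C3.** The matrix $n^{-1}\sum_kE\mathcal J_k(\theta_0)$ converges to a positive definite $\mathcal I$. For all $\epsilon,R>0$,
$$
\frac1n\sum_kE\big[\|\mathcal J_k(\theta_0)\|\,1\{\|\mathcal J_k(\theta_0)\|>\epsilon n\}\big]\to0,
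\qquad
\frac1n\sum_kE\sup_{\|\theta-\theta_0\|\le R/\sqrt n}\|\mathcal J_k(\theta)-\mathcal J_k(\theta_0)\|\to0.
$$

**C4.** (Categorical data) The true cell proportions $p$ converge to positive limits. Let $x_j$ be the vector of cell indicators of element $j$. Condition C2 holds for $X_k=n^{1/2}N^{-1}\sum_{j\in k}w_j(x_j-p)$, with the last cell omitted. Condition C3 holds for the scalars $\mathcal J_k=nN^{-1}\sum_{j\in k}w_j$, with limit 1.

With design-unbiased weights, $E(S_n)=0$ when $\theta_0$ is the finite population parameter. For a super-population parameter, conditionally on the finite population, C2 requires the population mean score to be $o(n^{-1/2})$. This corresponds to the negligible model variance assumed by Kim, Rao and Wang (2019).

A statistic may be given any value when a required maximizer or inverse does not exist. The proofs show that this event has vanishing probability.

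## S2. PROOF OF LEMMA 1 AND VERIFICATION OF THE EXAMPLES

The property of $g$ in Lemma 1(a) is called complete log-concavity. We use three results about homogeneous polynomials of degree $m\ge2$ with nonnegative coefficients.

1. Such a polynomial is completely log-concave if none of its partial derivatives of order at most $m-2$ is a sum of two nonzero polynomials in disjoint sets of variables, and those of order $m-2$ have Hessians with at most one positive eigenvalue (Anari et al. 2018, Lemma 2.1 and Theorem 3.2).
2. A multi-affine polynomial is completely log-concave if its support is the set of bases of a matroid and the same Hessian condition holds (Brändén and Huh 2020, Theorems 2.25 and 2.30).
3. Products of homogeneous completely log-concave polynomials, of any degrees, are completely log-concave (Brändén and Huh 2020, Corollary 2.32).

*Proof of Lemma 1.* The case $m=1$ is trivial. By exchangeability,
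$$
\partial_{i_1}\cdots\partial_{i_k}g(z)=\frac{m!}{(m-k)!}E\big[1\{J_1=i_1,\dots,J_k=i_k\}z_{J_{k+1}}\cdots z_{J_m}\big].
$$
Suppose that this polynomial is nonzero and $k\le m-2$. Its Hessian at the vector $\mathbf 1$ is then a positive multiple of the matrix $P$ of conditional probabilities of $(J_{k+1},J_{k+2})$.

With $p=P\mathbf 1$, condition (1) reads $P\preceq pp^{\mathrm T}$, which implies that $P$ has at most one positive eigenvalue. Conversely, suppose that $P$ has at most one positive eigenvalue. Since $\mathbf 1^{\mathrm T}P\mathbf 1=1$, it is negative semidefinite on $p^\perp$. Applying this to $a-(p^{\mathrm T}a)\mathbf 1$ gives (1).

The Hessian of a positive log-concave function is bounded above by a matrix of rank at most one. Hence complete log-concavity implies (1).

For the converse, a derivative that split into two polynomials in disjoint variables would have a Hessian with two nonzero nonnegative diagonal blocks. It would thus have two positive eigenvalues, contrary to (1). Result 1 now proves (a), and results 2 and 3 give (b) and (c). ∎

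In Examples 2–4, the possible samples are the bases of a matroid. The matrix in Lemma 1(b) has entries $z_iz_jQ_{ij}$ with positive $z_i$, so it suffices to show that $Q$ has at most one positive eigenvalue.

In Example 2, $Q_{ij}$ indicates whether $s\cup\{i,j\}$ is a basis. After deleting zero rows and columns, $Q=\mathbf 1\mathbf 1^{\mathrm T}-\sum_F\mathbf 1_F\mathbf 1_F^{\mathrm T}$, where $F$ ranges over the parallel classes of the matroid contracted by $s$.

In Example 3, $Q_{ij}=\|x_i-x_j\|^\kappa$. For $0<\kappa\le2$, this matrix is negative semidefinite on $\mathbf 1^\perp$ (Schoenberg 1938).

In Example 4, let $G_{ij}=\kappa x_i^{\mathrm T}x_j/m$ and $R_{ij}=e^{-G_{ij}}-1+G_{ij}$. Then
$$
Q=\mathbf 1\mathbf 1^{\mathrm T}-G+R-\operatorname{diag}(e^{-G_{ii}}).
$$
Since $|G_{ij}|\le1$, we have $0\le R_{ij}\le G_{ij}^2$. Every row sum of $R$ is therefore at most $\kappa^2N_0L/m^2\le e^{-1}$. Hence $R\preceq e^{-1}I\preceq\operatorname{diag}(e^{-G_{ii}})$. As $G\succeq0$, it follows that $Q\preceq\mathbf 1\mathbf 1^{\mathrm T}$.

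## S3. PRELIMINARY LEMMAS

From now on, $g$ is the generating polynomial of the whole first-stage sample. It is completely log-concave by Lemma 1.

**Lemma S1.** *For square-integrable vector-valued $f$,*
$$
\operatorname{Var}\Big\{\sum_kf(Z_k)\Big\}\preceq\sum_k\operatorname{Var}\{f(Z_k)\}, \tag{S.1}
$$
*and the same holds within each stratum. For bounded real $f$,*
$$
E\exp\Big\{\sum_kf(Z_k)\Big\}\le\exp\Big[\sum_kE\{e^{f(Z_k)}-1\}\Big]. \tag{S.2}
$$

*Proof.* For (S.1), it suffices to take $f$ real. By conditional independence, two draws in one stratum have covariance $\operatorname{Cov}\{a(J_1),a(J_2)\}\le0$, where $a(i)$ is the mean of $f$ for a record from cluster $i$. Different strata are independent.

The left side of (S.2) is $g(u)$, where $u_i$ is the mean of $e^f$ for a record from cluster $i$. Concavity gives $\log g(u)\le\nabla g(\mathbf 1)^{\mathrm T}(u-\mathbf 1)$, which is (S.2). ∎

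The next lemma is the main step. Let $B_1,\dots,B_d$ be disjoint Borel subsets of $\mathbb R^q$, and put $C_j=\#\{k:Y_k\in B_j\}$ and $\lambda_j=E(C_j)$. Attach an independent uniform time in $(0,1)$ to each draw. For integers $a_j$, let
$$
\mathcal E=\{C_j\ge a_j\text{ for all }j\}.
$$
On $\mathcal E$, let $\tau_j$ be the $a_j$-th smallest time among the draws with $Y_k\in B_j$, and put $R_j=a_j(1-\tau_j)$.

**Lemma S2.** *If $2\le a_j\le\lambda_j-2$ for all $j$ and $\operatorname{pr}(\mathcal E)>0$, then the conditional law of $(\lambda_j^{-1/2}R_j)_{j\le d}$ given $\mathcal E$ has a density of the form (3) on $\mathbb R^d$.*

*Proof.* Let $v_{ji}$ be the probability that a draw of cluster $i$ has $Y_k\in B_j$, and write $v_j=(v_{ji})_i$. The generating function of the counts is
$$
G(z)=E\prod_jz_j^{C_j}=g\Big\{\mathbf 1+\sum_j(z_j-1)v_j\Big\}.
$$
The argument of $g$ is nonnegative for $z\ge0$, because $\sum_jv_{ji}\le1$. By the chain rule, $\partial^aG=\partial_1^{a_1}\cdots\partial_d^{a_d}G$ equals $D_{v_1}^{a_1}\cdots D_{v_d}^{a_d}g$ evaluated at this affine argument. It is therefore log-concave on $[0,\infty)^d$.

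Given the counts, the $\tau_j$ are independent uniform order statistics. Their joint sub-probability density on $\mathcal E$ is thus
$$
\sum_{\nu\ge a}\operatorname{pr}(C=\nu)\prod_j\frac{\nu_j!\,t_j^{a_j-1}(1-t_j)^{\nu_j-a_j}}{(a_j-1)!\,(\nu_j-a_j)!}
=(\partial^aG)(\mathbf 1-t)\prod_j\frac{t_j^{a_j-1}}{(a_j-1)!}
$$
for $t\in(0,1)^d$. The first factor on the right is log-concave. Substituting $t_j=1-r_j/a_j$, we find for $0<r_j<a_j$ that
$$
-\frac{d^2}{dr_j^2}\log t_j^{a_j-1}=\frac{a_j-1}{(a_j-r_j)^2}\ge\frac{a_j-1}{a_j^2}\ge\frac1{a_j+2}\ge\frac1{\lambda_j}.
$$
Rescaling $r_j$ by $\lambda_j^{-1/2}$ completes the proof. ∎

We next use two standard facts (Brascamp and Lieb 1976). Marginals of log-concave functions are log-concave, which is Prékopa's theorem. Also, a law with density (3) has covariance at most $I$.

**Lemma S3.** *If $\zeta$ has law in $\mathcal L_d$ and $F$ is a $q\times d$ matrix with $FF^{\mathrm T}\preceq I_q$, then $F\zeta+b$ has law in $\mathcal L_q$ for every $b\in\mathbb R^q$.*

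*Proof.* Translations preserve (3), so take $b=0$. By weak closure, we may assume that $\zeta$ has a density of the form (3). Append an independent standard normal $q$-vector to $\zeta$, and apply the full-rank matrix $(1+\epsilon^2)^{-1/2}[F,\ \epsilon I_q]$.

By the singular value decomposition, this map is an orthogonal transformation, followed by a coordinate projection and an invertible linear contraction. Each preserves the form (3), the projection by Prékopa's theorem. Let $\epsilon\to0$. ∎

The following is a functional form of the centered Gaussian correlation inequality of Nakamura and Tsuji (2025). For completeness, we derive it by the standard doubling argument from Royen's (2014) theorem, which states that $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for symmetric convex sets.

**Lemma S4.** *If $\xi$ has mean zero and law in $\mathcal L_q$, then $\operatorname{pr}(\xi\in K)\ge\gamma(K)$ for every closed or open symmetric convex set $K$.*

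*Proof.* Assume that $\gamma(K)>0$. First suppose that $\xi$ has a log-concave density $f_1$ with respect to $\gamma$, and put $f_2=1_K/\gamma(K)$. Define
$$
(\mathcal Df)(x)=\int f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)\,d\gamma(y).
$$
The operator $\mathcal D$ preserves log-concavity. By rotation invariance, $\int\mathcal Df\,d\gamma=(\int f\,d\gamma)^2$. Moreover, $(\mathcal D^kf_i)\,d\gamma$ is the law of $2^{-k/2}$ times the sum of $2^k$ independent vectors with law $f_i\,d\gamma$.

For log-concave $f$ and fixed $x$, the integrand defining $\mathcal Df$ is even and log-concave in $y$. Applying Royen's theorem to level sets gives $\mathcal D(f_1f_2)\ge(\mathcal Df_1)(\mathcal Df_2)$. Integrating and iterating,
$$
\Big(\int f_1f_2\,d\gamma\Big)^{2^k}\ge\int(\mathcal D^kf_1)(\mathcal D^kf_2)\,d\gamma\ge\int p_{1k}p_{2k}\,dx.
$$
Here $p_{ik}$ is the Lebesgue density of $(\mathcal D^kf_i)\,d\gamma$, and the last step uses that the standard normal density is at most 1.

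Both laws $f_i\,d\gamma$ have mean zero, finite nonsingular covariance and bounded density. By the local limit theorem (Bhattacharya and Ranga Rao 1976, Theorem 19.1), each $p_{ik}$ converges pointwise to a centered normal density. By Fatou's lemma, the right side stays bounded away from zero. Hence $\int f_1f_2\,d\gamma\ge1$, which is the assertion.

In general, take $\xi_m\to\xi$ in distribution, with densities (3). Their covariances are at most $I$, so tightness implies that they are bounded in $L^2$. Thus $E\xi_m\to0$. Apply the preceding case to $\xi_m-E\xi_m$ and use the portmanteau theorem to obtain the result for closed $K$. An open symmetric convex set is an increasing union of closed ones. ∎

## S4. PROOF OF THEOREM 1

Put $\eta=\beta^{2/(3q+10)}$. By (S.1), $E\|T\|^2\le q$. If $\beta=0$, or if $\eta$ exceeds a small constant depending on $q$, part (a) holds with $\xi=0$. We therefore assume that $\eta$ is positive and small.

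*Step 1: Reduction to counts.* Let $\Lambda$ be the sum of the laws of the $Y_k$, and let $\rho=\beta/\eta^2\le1$. For each $l=0,1,\dots$, partition the shell
$$
2^{-l-1}\rho<\|y\|\le2^{-l}\rho
$$
into at most $c\eta^{-q}$ Borel cells of diameter at most $\eta2^{-l}\rho$. Retain a cell in shell $l$ if its $\Lambda$-measure is at least $2^l\eta^{-(2q+4)}$. Since $\Lambda$ has total mass $n$, only finitely many cells $B_1,\dots,B_d$ are retained. Their masses $\lambda_j$ satisfy
$$
\lambda_j\ge\eta^{-(2q+4)},\qquad
\sum_j\lambda_j^{-1/2}\le c\eta^{-q}\eta^{q+2}\sum_l2^{-l/2}\le c\eta^2. \tag{S.3}
$$

Let $b_j=\lambda_j^{-1}\int_{B_j}y\,d\Lambda$. By Jensen's inequality,
$$
\sum_j\lambda_jb_jb_j^{\mathrm T}\preceq I_q,\qquad \sum_j\lambda_j\|b_j\|^2\le q. \tag{S.4}
$$
Define $\phi(y)=b_j$ on $B_j$, and $\phi(y)=0$ elsewhere. There are three contributions to $\int\|y-\phi(y)\|^2d\Lambda$.

- On retained cells, $\|y-\phi(y)\|\le2\eta\|y\|$, which contributes at most $4q\eta^2$.
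- The region $\|y\|>\rho$ contributes at most $\beta/\rho=\eta^2$.
- The discarded cells contribute at most
$$
c\sum_l\eta^{-q}\,2^l\eta^{-(2q+4)}\,4^{-l}\rho^2\le c\beta^2\eta^{-(3q+8)}=c\eta^2.
$$

Let $T^\circ=\sum_jb_j(C_j-\lambda_j)$. Then $T-T^\circ$ is the centered sum of the vectors $Y_k-\phi(Y_k)$, so (S.1) gives
$$
E\|T-T^\circ\|^2\le c\eta^2. \tag{S.5}
$$
If no cell is retained, take $\xi=0$. Assume from now on that $d\ge1$.

*Step 2: Replacing counts by arrival times.* Set $a_j=\lfloor\lambda_j-\lambda_j^{5/8}\rfloor$. For small $\eta$ we have $\lambda_j\ge16$, and hence $2\le\lambda_j/2\le a_j\le\lambda_j-2$.

By (S.2), $E(e^{-tC_j})\le\exp(-t\lambda_j+t^2\lambda_j/2)$ for $t>0$. Chernoff's bound and (S.3) yield
$$
\operatorname{pr}(\mathcal E^c)\le\sum_j\exp(-\lambda_j^{1/4}/2)\le c\sum_j\lambda_j^{-1/2}\le c\eta^2\le\tfrac12. \tag{S.6}
$$

Put $D_j=C_j-a_j+1$. Since $\operatorname{Var}(C_j)\le\lambda_j$ by (S.1),
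$$
E(D_j^2)\le\lambda_j+(\lambda_j^{5/8}+2)^2\le c\lambda_j^{5/4}.
$$
Given the counts, on $\mathcal E$, the variables $1-\tau_j$ are independent and $\operatorname{Beta}(D_j,a_j)$. Therefore
$$
E(R_j\mid C)=D_j-\frac{D_j^2}{a_j+D_j},\qquad \operatorname{Var}(R_j\mid C)\le D_j.
$$
Treating the conditional variance and the bias separately, we obtain
$$
\begin{aligned}
E\Big[1_{\mathcal E}\Big\|\sum_jb_j(R_j-D_j)\Big\|\Big]
&\le\Big(\sum_j\|b_j\|^2E|D_j|\Big)^{1/2}+\sum_j\|b_j\|\frac{E(D_j^2)}{a_j}\\
&\le c\Big(\sum_j\|b_j\|^2\lambda_j^{5/8}\Big)^{1/2}+c\sum_j\|b_j\|\lambda_j^{1/4}\\
&\le c\max_j\lambda_j^{-3/16}+c\Big(\sum_j\lambda_j^{-1/2}\Big)^{1/2}\le c\eta .
\end{aligned}\tag{S.7}
$$
The last line uses (S.4), the Cauchy–Schwarz inequality, (S.3), and $3(2q+4)/16>1$.

*Step 3: Proof of (a).* Let $\mu$ be the conditional law, given $\mathcal E$, of
$$
\sum_jb_j(R_j+a_j-1-\lambda_j)=T^\circ+\sum_jb_j(R_j-D_j).
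$$
By (S.4), the matrix $F$ with columns $\lambda_j^{1/2}b_j$ satisfies $FF^{\mathrm T}\preceq I_q$. Lemmas S2 and S3 show that $\mu\in\mathcal L_q$.

By (S.5)–(S.7), the $L^1$ Wasserstein distance between $\mu$ and the law of $T$ given $\mathcal E$ is at most $c\eta$. For every 1-Lipschitz function $f$, we also have
$$
|E\{f(T)\mid\mathcal E\}-Ef(T)|=\frac{|\operatorname{Cov}\{f(T),1_{\mathcal E}\}|}{\operatorname{pr}(\mathcal E)}\le2\{q\operatorname{pr}(\mathcal E^c)\}^{1/2}\le c\eta.
$$
Hence $\mu$ is within $c\eta$ of the law of $T$. In particular, its mean has norm at most $c\eta$. Translating $\mu$ to have mean zero proves (a).

*Step 4: Proof of (b).* Let $K_\epsilon$ be the set of points whose open $\epsilon$-ball lies in $K$. It is closed, convex and symmetric. The $\epsilon$-neighborhood of the boundary of any convex set has standard normal measure at most $c\epsilon$ (Bhattacharya and Ranga Rao 1976, Corollary 3.2). Thus $\gamma(K_\epsilon)\ge\gamma(K)-c\epsilon$. By (a) and Lemma S4,
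$$
\operatorname{pr}(T\in K)\ge\operatorname{pr}(\xi\in K_\epsilon)-\operatorname{pr}(\|T-\xi\|\ge\epsilon)\ge\gamma(K)-c\epsilon-c\eta/\epsilon.
$$
Take $\epsilon=\eta^{1/2}$. ∎

## S5. PROOF OF THEOREM 2

After a linear transformation, assume that $\Sigma=I_q$. We may also assume that $0<\beta\le1$.

Since $\sum_{k\in A_h}(r_k^*-1)=0$, we can write
$$
T^*=\sum_h\frac{m_h}{m_h-1}\sum_{l=1}^{m_h-1}(Y^*_{hl}-\bar Y_h).
$$
Here the $Y_{hl}^*$ are independent uniform selections from $(Y_k:k\in A_h)$, whose mean is $\bar Y_h$. The bootstrap covariance of $T^*$ is
$$
\hat\Sigma=\sum_h\frac{m_h}{m_h-1}\sum_{k\in A_h}(Y_k-\bar Y_h)(Y_k-\bar Y_h)^{\mathrm T}.
$$
Let $\Gamma=E\hat\Sigma$, $\Sigma_h=\sum_{k\in A_h}\operatorname{Var}(Y_k)$ and $V_h=\operatorname{Var}(\sum_{k\in A_h}Y_k)$. Direct calculation gives $\Gamma=\Sigma+\sum_h(\Sigma_h-V_h)/(m_h-1)$. By (S.1),
$$
\Sigma\preceq\Gamma\preceq2\Sigma-\operatorname{Var}(T). \tag{S.8}
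$$

**Lemma S5.** *Let $\Delta=\sup_K|\operatorname{pr}_*(T^*\in K)-N(0,\Gamma)(K)|$, where $K$ ranges over convex Borel sets. Then $E\Delta\le c\beta^{1/3}$.*

*Proof.* Put $\rho=\beta^{1/3}$. Fix a unit vector $v$, let $x_k=v^{\mathrm T}Y_k$, and write
$$
v^{\mathrm T}\hat\Sigma v=Q(x)=\sum_h\frac{m_h\sum_{A_h}x_k^2-(\sum_{A_h}x_k)^2}{m_h-1}.
$$
The function $Q^{1/2}$ is a seminorm, and $Q(x)\le2\sum_kx_k^2$. Let $x_k'$ be $x_k1\{|x_k|\le\rho\}$ minus its expectation. Then
$$
|x'_k|\le2\rho,\qquad \sum_kE(x_k'^2)\le1,\qquad \sum_kE(x_k-x_k')^2\le\beta/\rho=\rho^2.
$$
By the Cauchy–Schwarz inequality, $E|Q(x)-Q(x')|\le4\rho$.

Let $\sigma_h^2=\sum_{A_h}E(x_k'^2)$. Two applications of (S.1) give
$$
\operatorname{Var}\Big(\sum_{A_h}x_k'^2\Big)\le4\rho^2\sigma_h^2,\qquad
E\Big(\sum_{A_h}x_k'\Big)^4\le(2\rho m_h)^2\sigma_h^2.
$$
The strata are independent and $m_h/(m_h-1)\le2$, so $\operatorname{Var}\{Q(x')\}\le64\rho^2$. Hence $E|Q(x)-EQ(x)|\le16\rho$. By polarization, $E\|\hat\Sigma-\Gamma\|\le c\rho$. In addition,
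$$
E\max_k\|Y_k\|^2\le\rho^2+\beta/\rho=2\rho^2.
$$

For a sum of independent centered vectors with total covariance $I_q$, the error of the normal approximation over convex sets is at most $c$ times the sum of the third absolute moments (Bentkus 2005).

Suppose that $\|\hat\Sigma-\Gamma\|\le1/2$, so that $\hat\Sigma\succeq I_q/2$. The summands of $T^*$ have norm at most $4\max_k\|Y_k\|$. Its bootstrap law is therefore within $c\max_k\|Y_k\|$ of $N(0,\hat\Sigma)$ over convex sets. The total variation distance between $N(0,\hat\Sigma)$ and $N(0,\Gamma)$ is at most $c\|\hat\Sigma-\Gamma\|$. Consequently,
$$
\Delta\le c\max_k\|Y_k\|+c\|\hat\Sigma-\Gamma\|.
$$
This inequality is trivial when $\|\hat\Sigma-\Gamma\|>1/2$. Taking expectations completes the proof. ∎

Let $u=\operatorname{pr}_*(W^*\ge W)$ be the ideal bootstrap $p$-value.

**Lemma S6.** *If $\operatorname{pr}(u\le s)\le s+\epsilon$ for all $s\in[0,1]$, then $\operatorname{pr}(\hat P\le\alpha)\le\alpha+\epsilon$ for all $M$ and $\alpha$.*

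*Proof.* We have $\operatorname{pr}(\hat P\le\alpha)=E\chi(u)$, where
$$
\chi(s)=\operatorname{pr}\{1+\operatorname{Bin}(M,s)\le\alpha(M+1)\}.
$$
The function $\chi$ is nonincreasing with values in $[0,1]$. Integrating over its level sets gives $E\chi(u)\le\int_0^1\chi(s)\,ds+\epsilon$. Each binomial probability integrates to $1/(M+1)$, so the integral equals $\lfloor\alpha(M+1)\rfloor/(M+1)\le\alpha$. ∎

*Proof of Theorem 2.* Let $\bar F(t)=\gamma\{x:\psi(x)^2\ge t\}$. Increasing the covariance of a centered normal law cannot increase the probability of a symmetric convex set (Anderson 1955). Since $\Gamma\succeq I_q$,
$$
\operatorname{pr}_*\{\psi(T^*)^2\ge t\}\ge\bar F(t)-\Delta\quad\text{for all }t. \tag{S.9}
$$
In particular, $u\ge\bar F\{\psi(T)^2\}-\Delta$.

The set $K(s)=\{x:\bar F(\psi(x)^2)>s\}$ is symmetric and convex, and $\gamma\{K(s)\}\ge1-s$. With $\epsilon=\beta^{1/(3q+10)}$, Theorem 1 and Lemma S5 give
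$$
\operatorname{pr}(u\le s)\le\operatorname{pr}\{T\notin K(s+\epsilon)\}+\operatorname{pr}(\Delta>\epsilon)\le s+c\epsilon+c\beta^{1/3}/\epsilon\le s+c\epsilon.
$$
The last step uses $\beta^{1/3}\le\epsilon^2$. Lemma S6 completes the proof. ∎

## S6. PROOFS OF THEOREMS 3 AND 4

Write $T_n=S_n-E(S_n)$ and $T_n^*=\sum_k(r_k^*-1)X_k$. By C2, (S.1) and (S.8), $S_n$ and $T_n^*$ are $O_p(1)$. We first show that each statistic satisfies
$$
W=S_n^{\mathrm T}BS_n+o_p(1),\qquad W^*=T_n^{*\mathrm T}BT_n^*+o_p(1) \tag{S.10}
$$
for a fixed nonzero matrix $B\succeq0$. This step uses only the boundedness of $E(S_n)$, not its convergence to zero.

*Likelihood-ratio and quasi-score statistics.* Since $\mathcal J_k\succeq0$, Condition C3 implies that $n^{-1}\sum_kE\|\mathcal J_k(\theta_0)\|=O(1)$. Replace $\mathcal J_k(\theta_0)$ by zero when its norm exceeds $\epsilon n$. By (S.1), each entry of the resulting average has variance $O(\epsilon)$. Its expected bootstrap variance is also $O(\epsilon)$, because $Q(x)\le2\sum x_k^2$.

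The truncated part and the oscillation in $\theta$ vanish in mean by C3. The same is true with the bootstrap weights, because $r_k^*\ge0$ and $E_*r_k^*=1$. Thus $\hat I_w$ and its bootstrap version converge in probability to $\mathcal I$, uniformly on $\|\theta-\theta_0\|\le Rn^{-1/2}$ for each $R$.

By Taylor's theorem,
$$
n\{l_w(\theta_0+n^{-1/2}v)-l_w(\theta_0)\}=v^{\mathrm T}S_n-\tfrac12v^{\mathrm T}\mathcal Iv+o_p(1)
$$
uniformly on bounded sets, and the gradient of the left side is $S_n-\mathcal Iv+o_p(1)$. The bootstrap criterion has the same expansions with $S_n+T_n^*$ in place of $S_n$.

Both criteria are concave. Their maximizers therefore exist with probability tending to one and lie within $o_p(1)$ of the maximizers of the quadratics. This holds both without constraints and with $v_2$ fixed at any $O_p(1)$ value. Put
$$
B=\mathcal I^{-1}-\begin{pmatrix}\mathcal I_{11}^{-1}&0\\0&0\end{pmatrix},
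$$
so that $B\mathcal IB=B$. Maximizing the quadratic with and without the constraint $v_2=0$ gives $W_{LR}=S_n^{\mathrm T}BS_n+o_p(1)$. The gradient at the constrained maximizer is $\mathcal IBS_n+o_p(1)$, so $W_{QS}$ has the same expansion.

For the replicates, let $\hat v=n^{1/2}(\hat\theta-\theta_0)=\mathcal I^{-1}S_n+o_p(1)$ and write $v=\hat v+v'$. Up to a term free of $v'$, the bootstrap quadratic is
$$
v'^{\mathrm T}T_n^*-\tfrac12v'^{\mathrm T}\mathcal Iv'+o_p(1),
$$
and the constraint is $v_2'=0$. The same calculation proves (S.10).

*Categorical statistics.* By C4 and the truncation argument above, the sums of the original weights and of the bootstrap weights are both $N\{1+o_p(1)\}$. Omitting the last cell, we therefore have
$$
n^{1/2}(\hat p-p)=S_n+o_p(1),\qquad n^{1/2}(\hat p^*-\hat p)=T_n^*+o_p(1).
$$
For $a$ and $b$ bounded away from zero,
$$
2\{a\log(a/b)-(a-b)\}=(a-b)^2/b+O(|a-b|^3).
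$$
This proves (S.10) for goodness of fit.

Under independence, $h_{ij}(p)=0$ and $h_{ij}(\hat p)=O_p(n^{-1/2})$. It follows that
$$
\hat p_{ij}^*-e_{ij}^*=h_{ij}(\hat p^*)-h_{ij}(\hat p)\frac{\hat p^*_{i+}\hat p^*_{+j}}{\hat e_{ij}}=h_{ij}(\hat p^*)-h_{ij}(\hat p)+O_p(n^{-1}).
$$
The delta method gives (S.10), with $B$ the limit of $\sum_{ij}\nabla h_{ij}(p)\nabla h_{ij}(p)^{\mathrm T}/(p_{i+}p_{+j})$. The gradients are taken with respect to the free cell proportions.

*Proof of (5).* Let $U_n=\Sigma_n^{-1/2}S_n$ and $\psi(x)^2=x^{\mathrm T}\Sigma_\infty^{1/2}B\Sigma_\infty^{1/2}x$. Then (S.10) becomes
$$
W=\psi(U_n)^2+o_p(1),\qquad W^*=\psi(\Sigma_n^{-1/2}T_n^*)^2+o_p(1).
$$
By Theorem 1(a) and C2, every subsequential limit law of $U_n$ is centered and belongs to the class $\mathcal L_q$, where $q$ is the dimension of $S_n$. Lemma S4 and the portmanteau theorem imply that
$$
\liminf_n\operatorname{pr}(U_n\in K)\ge\gamma(K)\quad\text{for every open symmetric convex }K. \tag{S.11}
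$$

Since $\psi$ is nonzero, $\bar F$ is uniformly continuous and the sets $K(s)$ are open. By (S.9), (S.10) and Lemma S5,
$$
u\ge\bar F\{\psi(U_n)^2\}-o_p(1).
$$
Thus (S.11) yields $\limsup_n\operatorname{pr}(u\le s)\le s$ for each $s$. By monotonicity in $s$, this bound holds uniformly on $[0,1]$. Lemma S6 proves (5).

*Proof of exactness.* Suppose that $\operatorname{Var}(U_n)\to I$. By (S.8), the standardized $\Gamma$ tends to $I$, and hence $u=\bar F\{\psi(U_n)^2\}+o_p(1)$.

We next check that $\|U_n\|^2$ is uniformly integrable. Split each centered summand of $U_n$ according to whether its norm exceeds 1, and center the two resulting sums. The sum of the large parts tends to zero in $L^2$, by (S.1) and the Lindeberg condition. Each coordinate $\zeta$ of the other sum satisfies $E(e^{\pm\zeta})\le e$, by (S.2) and the inequality $e^x-1-x\le x^2$ for $|x|\le1$. Uniform integrability follows.

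Every subsequential limit of $\psi(U_n)^2$ therefore has the same mean as $\psi^2$ under $\gamma$. By Lemma S4, it is also stochastically no larger. The two laws must then coincide, so $u$ is asymptotically uniform. Finally, $\hat P-u\to0$ in probability when $M\to\infty$. ∎

## S7. PROOF OF THEOREM 5

Apply Theorem 1(b) to a small multiple of $\tilde T_n$ and a small ball. This shows that the acceptance probability is bounded away from zero. Consequently, stochastic orders under the unrestricted design remain valid under the restricted design, and $T_n$ is bounded in $L^2$ under both. The identity
$$
E(S_n)=E(S_n\mid\tilde T_n\in\mathcal C)-E(T_n\mid\tilde T_n\in\mathcal C)
$$
shows that $E(S_n)$ is bounded. Hence (S.10), and (S.9) with $\Delta=o_p(1)$, hold under the restricted design. It remains to prove (S.11) for that design.

Pass to a subsequence along which $E(S_n)\to s$, the joint with-replacement covariance of $(T_n,\tilde T_n)$ tends to some $\Omega$, and $(T_n,\tilde T_n)\to(\xi,\zeta)$ in distribution under the unrestricted design. For each $\epsilon>0$, Theorem 1(a) shows that $(\Omega+\epsilon I)^{-1/2}(\xi,\zeta)$ is centered and has law in the class $\mathcal L$ of the corresponding dimension.

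A weak limit of log-concave laws is log-concave, and has a density on the affine hull of its support (Borell 1974). For $\zeta$, that hull contains the mean 0, which is an interior point of $\mathcal C$. The hull thus meets $\partial\mathcal C$ only in the relative boundary of a convex set. Hence $\operatorname{pr}(\zeta\in\partial\mathcal C)=0$.

Conditioning on a convex set preserves the form (3). Because the boundary is null, this property passes to weak limits. Therefore the law of $(\Omega+\epsilon I)^{-1/2}(\xi,\zeta)$ given $\zeta\in\mathcal C$ also belongs to $\mathcal L$. Apply Lemma S3 with
$$
F=(\Sigma_\infty+\epsilon I)^{-1/2}\,[I,\ 0]\,(\Omega+\epsilon I)^{1/2},
$$
for which $FF^{\mathrm T}=I$, and let $\epsilon\to0$. It follows that the law of $\Sigma_\infty^{-1/2}(\xi+s)$ given $\zeta\in\mathcal C$ belongs to $\mathcal L_q$.

This is the limit law of $U_n$ under the restricted design. It has mean zero, by the centering assumption and boundedness in $L^2$. Lemma S4 now gives (S.11), and the proof of (5) in Section S6 applies. ∎

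## S8. PROOF OF THEOREM 6

(a) If (1) fails, there is a conditional design of some size $m\ge2$ and a function $a$ for which two distinct draws have correlation $\varrho\in(0,1]$. Normalize $a(J_1)$ to have mean zero and variance one, and put $X_k=a(J_k)/(Hm)^{1/2}$.

The strata are independent and identically distributed, so
$$
T\longrightarrow N\{0,1+(m-1)\varrho\}
$$
in distribution. By the law of large numbers and the formula for $\Gamma$ preceding (S.8), which holds for any design, $\hat\Sigma\to1-\varrho$ in probability. The bootstrap summands are uniformly $O(H^{-1/2})$, so the bootstrap law of $T^*$ tends to $N(0,1-\varrho)$. With $\Phi$ the standard normal distribution function, the size tends to
$$
2\left[1-\Phi\left(z_{\alpha/2}\sqrt{\frac{1-\varrho}{1+(m-1)\varrho}}\right)\right]>\alpha.
$$

(b) Let $n$ be large and even, and take one stratum consisting of two groups of $n$ clusters. Put $d=\lceil t\sqrt n/2\rceil$ and $w=n/(4d^2)$. Let $D$ equal each of $\pm d$ with probability $w/2$, and zero otherwise. Given $D$, take independent simple random samples of sizes $n/2+D$ and $n/2-D$ from the two groups. Every inclusion probability is $1/2$.

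Write an arbitrary variable as $a=a_0+b\sigma+a^\circ$. Here $a_0$ and $b$ are constants, $\sigma=\pm1$ indicates the group, and $a^\circ$ sums to zero within each group. The sample sum of $a^\circ$ has conditional mean zero given $D$. With $C=n/2+D$,
$$
\operatorname{Var}\Big\{\sum_ka(J_k)\Big\}
=4b^2wd^2+\frac{E\{C(n-C)\}}{n(n-1)}\sum_i(a_i^\circ)^2
\le nb^2+\frac12\sum_i(a_i^\circ)^2,
$$
because $C(n-C)\le C(n-1)$ and $E(C)=n/2$. The right side is the with-replacement variance.

Finally, take $X_k=\sigma(J_k)/\sqrt n$. Then $T=2D/\sqrt n$ is either zero or has absolute value $t+o(1)$, and the latter has probability $w\to t^{-2}$. In either case $\hat\Sigma\to1$, so the bootstrap law of $T^*$ tends to $N(0,1)$. Since $t>z_{\alpha/2}$, the size tends to $t^{-2}$. ∎
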